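# The trade-offs of memory, reads and convergence in compressed embedding tables: a sharp capacity threshold for parameter sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter sharing can shrink the embedding tables of a recommendation model by four orders of magnitude, but the compressed model needs more iterations to train. This paper determines how much of that slowdown is necessary under gradient flow. Suppose each $d$-dimensional embedding is computed from $\tau d$ of $m$ shared weights, and the loss has effective dimension $\rho m$. Let $\rho^*$ be the largest root of $\rho^*=1-e^{-\tau\rho^*}$. For $\rho>\rho^*$, every data-independent linear scheme leaves a constant fraction of some loss untrained. For $\rho<\rho^*$ and $d$ at least logarithmic, the optimal slowdown is $\Theta(\rho^*/(\rho^*-\rho))$, with absolute constants. Chunked hashing followed by small random rotations attains this for every Hessian and every target table, however many tokens there are. With exactly $d$ reads, as in the hashing trick and ROBE, $\rho^*=0$. With $2d$ reads, $\rho^*\approx0.8$.

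## 1 Introduction

Recommendation models such as DLRM [2] keep one learned vector for each of hundreds of millions of tokens. Methods for shrinking these tables rely on (1) composing small tables [4], (2) giving rare tokens fewer dimensions [8], (3) tensor factorization [9], or (4) hashing all embeddings into a shared array [3, 5, 6, 7]. Desai and Shrivastava [1] formalized the last idea as a parameter sharing setup (PSS) and compressed the criteo-tb DLRM by $10000\times$ at equal quality. Their model needed about $4.5\times$ more iterations, which cheaper lookups largely repaid. They called for further study of this trade-off.

Existing theory does not describe it. The theorem in [1] approximates a given table $E\in\mathbb R^{n\times d}$ with $O(\|E\|^2\epsilon^{-2}d\max(d,\log n))$ weights and does not address training. Its construction reads a constant fraction of the memory in each lookup. Also, a table with unit rows has $\|E\|^2\ge n/d$, so the bound is then no smaller than the table.

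This paper treats memory, reads per lookup and convergence together. The memory needed is set by the number $k$ of directions that the full model learns within the training time. With $\tau d$ reads, bounded slowdown is possible when $k<\rho^*m$ and impossible when $k>\rho^*m$. Below this threshold we construct a PSS whose slowdown is at most

$$\frac{\rho^*m+k}{\rho^*m-k},$$

up to an arbitrarily small error. We prove that no linear PSS is better by more than an absolute constant. The compression ratio $nd/m$ does not appear. In particular, $(1+\delta)d$ reads and $O(k/\delta^2)$ weights give slowdown $1+\delta$ on a vocabulary of any size.

## 2 Theory of training parameter-shared embedding tables

### 2.1 General parameter sharing setup with bounded reads

**Definition (PSS with $t$ reads).** A PSS consists of a memory $w\in\mathbb R^m$ and a recovery function $\mathcal M(w,x)\in\mathbb R^d$ for tokens $x\in[n]$. It makes $t$ reads if each $\mathcal M(\cdot,x)$ depends only on a fixed set of at most $t$ cells of $w$. It is *linear* if $\mathcal M(w,x)=A_xw$ with $\|A_x\|\le1$. The recovery function may be random, but its law does not depend on the loss.

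We stack the $A_x$ into $A\in\mathbb R^{nd\times m}$ and view tables as vectors in $\mathbb R^{nd}$. The full table is $A=I$. The condition $\|A_x\|\le1$ prevents a larger learning rate from being hidden in $A$.

### 2.2 Slowdown of a parameter sharing setup

Consider the loss $L(\vartheta)=\|\vartheta-\theta\|_H^2=(\vartheta-\theta)^\top H(\vartheta-\theta)$ with target table $\theta$. The matrix $H\succeq0$ is arbitrary, so it can encode any token frequencies and any interactions between tokens.

Run the gradient flow $\dot w=-\frac14\nabla_wL(Aw)$ from zero. The loss at time $s$ is $\theta^\top H^{1/2}\exp(-sH^{1/2}AA^\top H^{1/2})H^{1/2}\theta$. Averaging over an exponential stopping time of mean $T$ gives

$$\mathcal R_A(T)=\theta^\top H^{1/2}\big(I+TH^{1/2}AA^\top H^{1/2}\big)^{-1}H^{1/2}\theta=\min_w\Big\{\|Aw-\theta\|_H^2+\frac{\|w\|^2}{T}\Big\}.\tag{1}$$

For the full table this is $\mathcal R_{\rm full}(T)=\theta^\top H(I+TH)^{-1}\theta$. The number of directions learned by time $T$ is measured by the effective dimension

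$$k(TH)=\operatorname{tr}\,TH(I+TH)^{-1}.$$

**Definition (slowdown).** The slowdown of a linear PSS at load $\rho$ and horizon $h$ is the least $K$ such that $\mathbb E\,\mathcal R_A(T)\le K\,\mathcal R_{\rm full}(T)$ for all $H,\theta,T$ with $k(TH)\le\rho m$ and $T\|H\|\le h$.

The horizon plays the role of the iteration count. The quantity $T\mathcal R_A(T)$ is the discounted area under the loss curve. Running a curve $K$ times more slowly multiplies this area by at most $K$, and by exactly $K$ as $T\to\infty$. Not training at all has slowdown $1+h$.

Let $\rho^*(\tau)$ be the largest root of $\rho=1-e^{-\tau\rho}$.

| reads per coordinate $\tau$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| capacity $\rho^*$ | 0 | 0.176 | 0.371 | 0.583 | 0.797 | 0.940 |

**Theorem 1.** Fix $\tau\ge1$ and $\rho,\epsilon>0$. Let $t\le\tau d$, and let $m/d$, $nd/m$ and $h$ be large enough in terms of $\tau,\rho,\epsilon$.

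(a) If $\rho<\rho^*$, every linear PSS with $t$ reads has slowdown at least $c\,\rho^*/(\rho^*-\rho)$, where $c>0$ is an absolute constant.

(b) If $\rho>\rho^*$, put $\phi=1-(1-e^{-\tau\rho})/\rho>0$. For every linear PSS with $t$ reads there are a projector $H$ onto at most $\rho m/d$ tokens and a target with $\|\theta\|_H=1$ such that
$$\mathbb E\min_w\|Aw-\theta\|_H^2\ge\phi-\epsilon.$$
Hence the slowdown is at least $(\phi-\epsilon)(1+h)$. For every differentiable PSS with $t$ reads, some table on at most $\rho m/d$ tokens is not representable with probability at least $\phi-\epsilon$.

*Proof.* See Appendix B. Part (b) counts the cells that random tokens touch. For (a), few directions in the touched cells remain free near the threshold, and a leave-one-out inequality turns this shortage into slow convergence. ∎

### 2.3 Optimal PSS via rotated chunks

**Definition (rotated PSS).** Let $d=bZ$ and $t=rZ$ with $r>b$. Split the memory into $r$ circular banks of length $m/r$. Token $x$ reads $Z$ consecutive cells from each bank, starting at independent uniform offsets. For $z\in[Z]$, the *slice* $i=(x,z)$ collects the $z$-th of these cells from every bank into a vector $S_iw\in\mathbb R^r$. It outputs the first $b$ coordinates of $O_iS_iw$, where the $O_i$ are independent Haar orthogonal matrices. The embedding of $x$ concatenates the outputs of its slices.

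For $0<\rho<\rho^*(\tau)$, define $u>0$ and $\kappa=\kappa(\rho,\tau)$ by

$$\mathbb E\,\frac1{1+uN}=1-\rho,\qquad N\sim\mathrm{Poisson}(\tau\rho),\qquad\kappa=(\tau-1)u.\tag{2}$$

The expectation decreases from $1$ to $e^{-\tau\rho}$ as $u$ grows, so a solution exists exactly when $\rho<\rho^*$.

**Theorem 2.** Fix $\tau>1$, $0<\rho<\rho^*(\tau)$ and $\eta>0$. There are $C,c>0$, depending only on these, with the following property. Consider a rotated PSS with $r\ge\max(\tau b,C)$ and $m\ge Ct$. For every $n$, $H$ and $T$ with $k(TH)\le\rho m$, there is an event $\mathcal G$ of probability at least $1-Cme^{-cr}$ such that:

(i) for every $\theta$,
$$\mathbb E[\mathcal R_A(T)\mathbf 1_{\mathcal G}]\le(1+\eta)\,\mathcal R_{\rm full}(T/\kappa);$$

(ii) on $\mathcal G$, $\mathcal R_A(T)\le C\,\mathcal R_{\rm full}(T)$ for all $\theta$ simultaneously.

Moreover, $1\le\kappa\le(\rho^*+\rho)/(\rho^*-\rho)$.

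*Proof.* See Appendix A. A fixed-point equation assigns a learning speed to each slice. A comparison of Poisson sums shows that the speeds are lowest when the loss is concentrated on whole tokens. A sum-of-squares identity on the orthogonal group shows that the speeds are attained. ∎

So on each problem, the compressed model at time $T$ does essentially as well as the full model at time $T/\kappa$. The two theorems combine as follows.

**Corollary 3.** Fix $\tau>1$, $0<\rho<\rho^*$ and $\eta>0$. Let $t=\tau d$, and let $d/\log(mh)$, $m/d$, $nd/m$ and $h$ be large enough. The least slowdown $K_{\rm opt}$ of a linear PSS with $t$ reads satisfies, with $c$ absolute,

$$c\,\frac{\rho^*}{\rho^*-\rho}\le K_{\rm opt}\le(1+\eta)\,\frac{\rho^*+\rho}{\rho^*-\rho}.$$

*Proof.* We have $\mathcal R_{\rm full}(T/\kappa)\le\kappa\mathcal R_{\rm full}(T)$. Off $\mathcal G$ we use $\mathcal R_A(T)\le\|\theta\|_H^2\le(1+h)\mathcal R_{\rm full}(T)$. After adjusting $\eta$ and $C$, a rotated PSS with $r\ge C\log(mh)$ therefore has slowdown at most $(1+\eta)\kappa$. The choice $Z=1$ is always available. If $r$ does not divide $m$, discard fewer than $r$ cells, which changes the load negligibly. The lower bound is Theorem 1(a). ∎

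### 2.4 Rotated PSS in practice

**Training end-to-end.** The forward pass fetches $r$ chunks and rotates each slice. The backward pass pads the gradient of slice $i$ with zeros, applies $O_i^\top$, and adds the result to the same cells. Neither pass uses $H$ or the token frequencies.

**Cost considerations.** Take $r=\Theta(\log(mh))$. A lookup makes $r$ contiguous accesses, reads $\tau d$ words in total, and spends $O(tr)$ operations applying rotations. The rotations and offsets can be regenerated from $O(r^3)$ stored numbers, at $O(r^3)$ real-arithmetic operations per slice (Appendix C). Thus the number of values stored for the recovery function is polylogarithmic.

### 2.5 Rotated PSS and existing methods

- **Hashing trick, concatenated QR, HashedNet and ROBE** [3, 4, 5, 6]. These make $d$ reads. By Theorem 1(b), they leave about a $k/2m$ fraction of some rank-$k$ loss untrained when $k/m$ is small. Our chunks and circular offsets are taken from ROBE. Hash embeddings [7] already use extra reads to soften collisions. Earlier analyses treat the residual of linear models [10] and local convergence of hashed one-hidden-layer networks [11].
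- **Dense projections.** These read all $m$ cells. Their effect on (1) is known asymptotically [12] and corresponds to the limit $\kappa\to1/(1-\rho)$ of (2) as $\tau\to\infty$. Cheng et al. [13] study when random reparameterizations can reach low loss and leave the convergence rate open.
- **Sparse sketches.** For a rank-$k$ projector $H$ and large $T$, Theorem 2(ii) is the injectivity condition of [14]. With $m=O(k)$, SparseStack is a subspace embedding at $O(\log k)$ nonzeros per coordinate [15] and an injection at $O(\sqrt{\log k})$ [16]. Under a structural assumption, a constant number does not suffice [17]. The best of these bounds gives $O(d\sqrt{\log k})$ reads. Our rows have $r$ nonzeros each, but the rows of a slice share them.
- **Rotating before hashing.** This idea appears in [18] for individual vectors. It appears in [19] for subspaces, with blocks at least as large as the subspace dimension. Our blocks have logarithmic size.

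| Method | Reads | Memory sufficient for every rank-$k$ loss |
|---|---|---|
| Hashing trick, ROBE | $d$ | no constant multiple of $k$ |
| Dense projection | $m$ | $(1+o(1))k$ |
| SparseStack [16] | $O(d\sqrt{\log k})$ | $O(k)$ |
| Rotated PSS | $\tau d$, any $\tau>1$ | $(1+o(1))k/\rho^*(\tau)$, optimal |

The proof of Theorem 2 studies a random matrix through its action on low-degree polynomials. This strategy is used by Heidary [15] and by Bandeira et al. [20], and its free-probability form goes back to Lehner [21]. We develop the version for Haar blocks that is needed here.

## 3 Road to general losses with rotated PSS

The variational form in (1) carries Theorem 2 beyond quadratic losses. In this section $A$ is a rotated PSS as in Theorem 2, with $r\ge C\log(m(1+T\|H\|))$ and $k(TH)\le\rho m$.

**SGD on convex losses.** Let $L$ be convex with minimizer $\theta$, and suppose $L(\vartheta)\le L(\theta)+\frac12\|\vartheta-\theta\|_H^2$. Suppose each i.i.d. example contains at most $F$ tokens and gives an unbiased gradient of norm at most $B$ supported on them. Run $N$ steps of SGD from zero with step $\alpha$, and put $T=\alpha N$. Then the average iterate satisfies

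$$\mathbb E\,L(A\bar w)-L(\theta)\le(1+\eta)\frac{\kappa\|\theta\|^2}{2\alpha N}+\Big(1+\frac{F^3tr}{m}\Big)\frac{\alpha B^2}2.$$

For $m\gg F^3tr$, this is the usual guarantee for the full table after $N/\kappa$ steps.

To prove it, fix $A$. For every $w$, the standard SGD inequality bounds $\mathbb EL(A\bar w)$ by $L(Aw)+\|w\|^2/2T$ plus $\alpha/2$ times the mean squared norm of the stochastic gradients in $w$. By (1), the first two terms can be made at most $L(\theta)+\mathcal R_A(T)/2$. Also $\mathbb E\mathcal R_A(T)\le(1+\eta)\kappa\|\theta\|^2/T$. Finally, the tokens of an example read disjoint cells except with probability $F^2tr/m$. Their stacked matrix has squared norm $1$ in that case, and at most $F$ always.

**Non-convex losses.** Let $L\ge0$ be smooth with $\nabla^2L\preceq H$. On $\mathcal G$, the flow $\dot w=-A^\top\nabla L(Aw)$ from zero satisfies

$$\frac1T\int_0^T\|\nabla L(Aw(s))\|^2\,ds\le\frac{3C\,L(0)}T.$$

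The gradient here is taken over all $nd$ entries, so the compressed run finds a near-stationary point of the uncompressed model.

Indeed, let $g=\nabla L$. Smoothness and $L\ge0$ give $\langle g,\delta\rangle\le\sqrt{2L}\,\|\delta\|_H$ for all $\delta$. By (ii) there is $w'$ with $\|w'\|^2+T\|g-Aw'\|_H^2\le C\|g\|^2$. Applying Cauchy–Schwarz to $\|g\|^2=\langle A^\top g,w'\rangle+\langle g,g-Aw'\rangle$ gives $\|g\|^2\le C(\|A^\top g\|^2+2L/T)$. Now integrate, using $\frac{d}{ds}L=-\|A^\top g\|^2$.

**Power-law data.** Suppose the loss of each example is $\beta$-smooth and token $x$ appears with probability $p_x$. Then $H=\beta\operatorname{diag}(p_x)\otimes I_d$ is valid above, and $k(TH)\le d\sum_x\min(1,\beta Tp_x)$. If $p_x=O(x^{-a})$ with $a>1$, this is $O(d(\beta T)^{1/a})$ for every $n$.

## 4 Conclusion

The number of reads fixes the fraction $\rho^*$ of a shared memory that is usable on every problem. The optimal slowdown is, up to an absolute constant, the reciprocal of the unused share of that capacity. Whether $\kappa$ is exactly optimal remains open. The results are worst-case statements with unoptimized constants, and we have not tested the construction on criteo-tb. Theorem 1(a) does not cover preconditioned optimizers, and neither lower bound covers read sets learned from data.

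## Appendix A: Proof of Theorem 2

### A.1 The bound on $\kappa$

Put $\gamma=\tau\rho$, $\gamma^*=\tau\rho^*$ and $v=1/u$. The Poisson identity $\mathbb E[Ng(N)]=\gamma\,\mathbb Eg(N+1)$ turns (2) into

$$\frac1\tau=\mathbb E\,\frac u{1+u+uN}=\int_0^1y^ve^{-\gamma(1-y)}\,dy.\tag{3}$$

This defines a smooth decreasing function $v(\gamma)$ on $[0,\gamma^*]$ with $v(0)=\tau-1$ and $v(\gamma^*)=0$. Differentiating gives $-v'=\mathbb E(1-X)/\mathbb E(-\ln X)$, where $X$ has density proportional to $y^ve^{\gamma y}$ on $[0,1]$.

This density is nondecreasing, so it is a mixture of uniform densities on intervals $[a,1]$. On each such interval,
$$\int_a^1(1-y)\,dy\le\int_a^1-\ln y\,dy=1-a+a\ln a\le(1-a)^2=2\int_a^1(1-y)\,dy.$$
Hence $\frac12\le-v'\le1$, and $\kappa-1=(v(0)-v)/v$ lies in $[0,\,2\gamma/(\gamma^*-\gamma)]$. This is the stated bound.

### A.2 Choice of the learning speeds

Rescale so that $T=1$. Pad $H$ and $\theta$ with zeros so that every slice has $r$ coordinates. The block of $A$ for slice $i$ becomes $O_iS_i$, and (1) is unchanged.

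Take $\eta$ small and $r\ge1/\eta$. Put
$$r'=(1-\eta)(r-1)\ge(1-2\eta)r,\qquad\tau'=(1-2\eta)\tau,\qquad\rho'=\rho/(1-2\eta),$$
and let $u',\kappa'$ solve (2) for $(\rho',\tau')$. Since $\kappa'\to\kappa$ as $\eta\to0$, it suffices to prove (i) with right side $(1+3\eta)\mathcal R_{\rm full}(1/\kappa')$.

For speeds $c_i\in[1/\kappa',1]$, set
$$\mathbf C=\bigoplus_ic_iI_r,\qquad V=H^{1/2}(I+H^{1/2}\mathbf CH^{1/2})^{-1/2}.$$
Then $V^\top\mathbf CV\prec I$, and $\operatorname{tr}V^\top\mathbf CV\le k(H)\le\rho m$ because $\mathbf C\preceq I$. Let $V_i$ be the rows of $V$ belonging to slice $i$. At most $b$ of them are nonzero. Define
$$\ell_i=\frac{c_i\|V_i\|_F^2}{r'},\qquad u_i=\frac{\ell_i}{c_i(1-\ell_i)},\qquad q=\frac rm.$$
It follows that $\ell_i\le1/\tau'$, $u_i\le u'$ and $q\sum_i\ell_i\le\rho'$. Let $Y=\sum_iu_iN_i$ with independent $N_i\sim\mathrm{Poisson}(q)$. Put $\varphi(s)=\mathbb E(1+s+Y)^{-1}$ and $\varphi_i=\varphi(u_i)$.

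**Lemma 4.** The speeds can be chosen so that $\varphi_i=c_i(1-\ell_i)$ and $\ell_i=u_i\varphi_i$ for all $i$.

*Proof.* Let $\hat c_i=(1/\varphi_i-u_i)^{-1}\in(0,1]$. Since $u_i+1/c_i=1/(c_i(1-\ell_i))$, both identities follow from $c_i=\hat c_i$. Brouwer's theorem gives speeds with $c_i=\max(\hat c_i,1/\kappa')$ for all $i$. It remains to show that $\hat c_i\ge1/\kappa'$ for these speeds.

From $c_i\ge\hat c_i$ we get $u_i\varphi_i\le\ell_i$. By the Poisson identity,
$$\mathbb E\frac Y{1+Y}=q\sum_iu_i\varphi_i\le\rho'=\mathbb E\frac{Y'}{1+Y'},\qquad Y'=u'\cdot\mathrm{Poisson}(\tau'\rho').$$
The Laplace transforms of $Y$ and $Y'$ are $e^{-\psi}$ and $e^{-\psi_0}$, where
$$\psi(\lambda)=q\sum_i(1-e^{-\lambda u_i}),\qquad\psi_0(\lambda)=\tau'\rho'(1-e^{-\lambda u'}).$$
With $g=e^{-\psi}-e^{-\psi_0}$, the inequality above says that $\int_0^\infty e^{-\lambda}g\,d\lambda\ge0$.

For $0<s\le u'$, the ratio $(1-e^{-\lambda s})/(1-e^{-\lambda u'})$ is nondecreasing in $\lambda$, because $s/(e^{\lambda s}-1)$ decreases in $s$. So $\psi/\psi_0$ is nondecreasing. Hence $g\ge0$ before some $\lambda_0\in[0,\infty]$ and $g\le0$ after it. Therefore
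$$\int_0^\infty e^{-\lambda(1+u')}g\,d\lambda\ge e^{-\lambda_0u'}\int_0^\infty e^{-\lambda}g\,d\lambda\ge0.$$
By (3), this means $\varphi(u')\ge1/(\tau'u')$. The function $1/\varphi(s)-s$ is nondecreasing, since $-\varphi'\ge\varphi^2$ by Jensen's inequality. Thus $1/\hat c_i\le(\tau'-1)u'=\kappa'$. ∎

Fix these deterministic speeds. Below, $O(\cdot)$ hides constants depending only on $\rho,\tau,\eta$. We choose $\epsilon$ small in terms of those constants, and then $r$ and $m/t$ large in terms of $\epsilon$.

### A.3 The offsets

Let $s_j$ be the sum of $u_i$ over the slices that read cell $j$. Let $\Pi$ be the projector onto the cells with $s_j\le1/\epsilon$. Put
$$\Gamma=\Pi\operatorname{diag}\Big(\frac1{1+s_j}\Big),\qquad\gamma_i=\frac{\operatorname{tr}S_i\Gamma S_i^\top}{r-1}\in[0,2].$$
Call slice $i$ *bad* if $\gamma_i<\varphi_i-4\epsilon$.

**Lemma 5.** With probability at least $1-O(m/\epsilon)e^{-2\epsilon^2r}$, we have $\sum_{i\text{ bad}}\|V_i\|_F^2\le\epsilon$.

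*Proof.* Let $j$ be the cell that slice $i$ reads in a given bank. No other slice of the same token reads it. The other tokens $x$ contribute to $s_j$ independently. Each contribution has Laplace transform $1-a_x$, where
$$a_x=q\sum_z(1-e^{-\lambda u_{(x,z)}})\le t/m\le\epsilon.$$
So $\mathbb Ee^{-\lambda(s_j-u_i)}\ge e^{-(1+2\epsilon)\psi(\lambda)}\ge e^{-\psi(\lambda)}-2\epsilon$. Integrating against $e^{-\lambda(1+u_i)}$ gives $\mathbb E(1+s_j)^{-1}\ge\varphi_i-2\epsilon$, and hence $\mathbb E\Gamma_{jj}\ge\varphi_i-3\epsilon$.

The banks are independent, so by Hoeffding's inequality $i$ is bad with probability at most $e^{-2\epsilon^2r}$. Now apply Markov's inequality, using $\|V\|_F^2\le\kappa'\rho m$. ∎

From now on, fix offsets satisfying Lemma 5. Expectations are over the rotations.

### A.4 The rotations

For vector-valued polynomials in the entries of the $O_i$, write $\langle\phi,\phi'\rangle=\mathbb E\,\phi^\top\phi'$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Let $E_{fe}$ be the $r\times r$ matrix units. Let $R_{fe}$ be differentiation along the vector field $O\mapsto O(E_{fe}-E_{ef})$. It is skew-adjoint and does not raise the degree. On $\mathbb R^r$-valued polynomials define
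$$(\mathsf P\phi)_f=\frac1{r-1}\sum_eR_{fe}\phi_e,\qquad\mathsf Q=1-\mathsf P.$$
Both are self-adjoint, since $R_{fe}=-R_{ef}$. An index $i$ means that the operator acts in the variable $O_i$. Put $p=\lfloor\epsilon(r-1)/4\rfloor-2$.

**Lemma 6.** Let $\phi_i$ and $\omega$ have degree at most $p+1$, and let $X_i,B_i$ be constant matrices.

(a) On this space of polynomials, $\mathsf P_i\succeq-\epsilon$ and $\mathsf Q_i\succeq-\epsilon$. Also, $O_i\mathsf Q_i\phi_i$ has mean zero.

(b) If all $\|X_i\|\le1$, then
$$\Big|\,\Big\|\sum_iX_i\mathsf P_i\phi_i\Big\|^2-\sum_i\frac{\|X_i\|_F^2}{r-1}\langle\phi_i,\mathsf P_i\phi_i\rangle\Big|\le2\epsilon\sum_i\|\phi_i\|^2.$$

(c) If $\phi_i=B_i\omega$, then
$$\Big\|\sum_iX_iO_i\mathsf Q_i\phi_i\Big\|^2\le\sum_i\frac{\|X_i\|_F^2}{r-1}\langle\phi_i,\mathsf Q_i\phi_i\rangle+\epsilon\Big\|\sum_iX_iX_i^\top\Big\|\max_i\|B_i\|^2\,\|\omega\|^2.$$

*Proof.* **Commutation relation.** Let $D_{ae}=\frac1{r-1}\sum_fO_{af}R_{fe}$. Since $\sum_fR_{fe}(O_{af})=-(r-1)O_{ae}$, the adjoint is $D_{ae}^*=O_{ae}-D_{ae}$. Consequently
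$$(O\mathsf Q\phi)_a=\sum_eD_{ae}^*\phi_e,\qquad(\mathsf P\phi)_e=\sum_aD_{ae}^*(O\phi)_a.\tag{4}$$
The second identity is the adjoint of $(O\mathsf P\phi)_a=\sum_eD_{ae}\phi_e$. The first shows that $O\mathsf Q\phi$ has mean zero, because $D_{ae}$ annihilates constants.

The operator $(r-1)D_{ae}$ differentiates along the field $\Xi-O\Xi^\top O$ with $\Xi=E_{ae}$. Direct differentiation shows that the bracket of the fields for $\Xi$ and $\Theta$ is
$$(\Theta\Xi^\top-\Xi\Theta^\top)O+O(\Xi^\top\Theta-\Theta^\top\Xi).$$
For $v\in\mathbb R^r$, put $D_{ve}=\sum_av_aD_{ae}$ and $o=O^\top v$. The bracket formula gives $[D_{ve},D_{vf}]=|v|^2R_{ef}/(r-1)^2$. Since $D_{vf}^*=o_f-D_{vf}$,
$$[D_{ve},D_{vf}^*]=\frac{|v|^2\delta_{ef}-o_eo_f}{r-1}-\frac{|v|^2R_{ef}}{(r-1)^2}.$$
Operators of different slices commute. Expand the square below using (4), and apply the commutation relation to each row $v$ of $X_i$. This gives
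$$\Big\|\sum_iX_iO_i\mathsf Q_i\phi_i\Big\|^2=\sum_i\frac{\|X_i\|_F^2\langle\phi_i,\mathsf Q_i\phi_i\rangle-\|X_iO_i\phi_i\|^2}{r-1}+\mathrm{Rem},\tag{5}$$
$$\mathrm{Rem}=\sum_{i,i',a,a',e,e'}(X_i^\top X_{i'})_{aa'}\big\langle D^{i'}_{a'e'}\phi_{ie},\,D^i_{ae}\phi_{i'e'}\big\rangle.$$

**Energy of polynomials.** Let
$$\mathcal E(\phi)=\sum_{i,a,e}\|D^i_{ae}\phi\|^2=\frac1{(r-1)^2}\sum_{i,f,e}\|R^i_{fe}\phi\|^2.$$
Monomials of degree $l$ in $O$ are entries of $O^{\otimes l}$, and $-\sum_{f,e}R_{fe}^2$ sends $O^{\otimes l}$ to $O^{\otimes l}\Omega$. The symmetric matrix $\Omega$ is $2l(r-1)I$ plus one term for each ordered pair of tensor factors. That term is
$$2\sum_{f,e}E_{fe}\otimes E_{ef}-2\sum_{f,e}E_{fe}\otimes E_{fe}\preceq2I,$$
since the first sum is the swap and the second is positive semidefinite. So $\Omega\preceq4l(r-1)I$ for $l\le r$. Eigenvalues add over slices. Hence $\mathcal E(\phi)\le\epsilon\|\phi\|^2$ whenever $\deg\phi\le p+2$.

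**Two bounds on the remainder.** Apply Cauchy–Schwarz in $a,a'$ and then $2xy\le x^2+y^2$. This gives
$$|\mathrm{Rem}|\le\max_i\|X_i\|^2\sum_i\mathcal E(\phi_i).\tag{6}$$
If $\phi_i=B_i\omega$, put $G_{jj'}=\sum_{i,a,e}(X_i)_{\cdot a}(B_i)_{ej}D^i_{ae}\omega_{j'}$. Then
$$\mathrm{Rem}=\sum_{j,j'}\langle G_{j'j},G_{jj'}\rangle\le\sum_{j,j'}\|G_{jj'}\|^2\le\Big\|\sum_iX_iX_i^\top\Big\|\max_i\|B_i\|^2\,\mathcal E(\omega).$$
This proves (c). Taking a single slice with $X=I$ in (5) and (6) gives $\mathsf Q_i\succeq-\epsilon$.

**Transposition.** The map $O\mapsto O^\top$ preserves Haar measure and exchanges $D_{ae}$ with $D_{ea}$. By the second identity in (4), the transposed forms of (5) and (6), applied to the polynomials $O_i\phi_i$, read
$$\Big\|\sum_iX_i\mathsf P_i\phi_i\Big\|^2=\sum_i\frac{\|X_i\|_F^2\langle\phi_i,\mathsf P_i\phi_i\rangle-\|X_i\phi_i\|^2}{r-1}+\mathrm{Rem}',$$
with $|\mathrm{Rem}'|\le\max_i\|X_i\|^2\sum_i\mathcal E(O_i\phi_i)$. This proves (b). A single slice with $X=I$ gives $\mathsf P_i\succeq-\epsilon$. ∎

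### A.5 The sum-of-squares inequality

Define the positive definite random matrix
$$W=I-V^\top\mathbf CV+V^\top A\Pi A^\top V.$$

**Lemma 7.** There is $\Lambda=O(1/\epsilon)$, with $\Lambda\ge1$, such that every vector-valued polynomial $\xi$ of degree at most $p$ satisfies
$$(1-\eta)\|\mathbb E\xi\|^2+\frac\eta2\|\xi\|^2\le\langle\xi,W\xi\rangle\le\Lambda\|\xi\|^2.$$

*Proof.* Let $\|\xi\|=1$, and define
$$F_i=O_i^\top V_i\xi,\quad y_i=\frac{F_i}{1-\ell_i},\quad\zeta=\Gamma\sum_iS_i^\top\mathsf P_iy_i,\quad z_i=S_i\zeta,\quad\chi_i=c_iF_i-z_i.$$
These have degree at most $p+1$. We have $A^\top V\xi=\sum_iS_i^\top F_i$ and $\sum_i\|y_i\|^2=O(1)$. By the definition of $\Gamma$,
$$\sigma:=\Big\|\Gamma^{1/2}\sum_iS_i^\top\mathsf P_iy_i\Big\|^2=\sum_i\langle z_i,\mathsf P_iy_i\rangle=\|\zeta\|^2+\sum_iu_i\|z_i\|^2.$$
Lemma 6(b) gives $\sigma=\sum_i\gamma_i\langle y_i,\mathsf P_iy_i\rangle+O(\epsilon)$, so $\sigma=O(1)$. By Lemmas 5 and 6(a), also
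$$\sigma\ge\sum_i\varphi_i\langle y_i,\mathsf P_iy_i\rangle-O(\epsilon).$$

Since $\Pi\zeta=\zeta$, we have $\|\Pi A^\top V\xi\|^2\ge2\sum_i\langle z_i,F_i\rangle-\|\zeta\|^2$. Writing $-\|\zeta\|^2=\sum_iu_i\|z_i\|^2-2\sigma+\sigma$ gives
$$\|\Pi A^\top V\xi\|^2\ge\sum_i\Big[2\langle z_i,F_i\rangle+u_i\|z_i\|^2-2\langle z_i,\mathsf P_iy_i\rangle+\varphi_i\langle y_i,\mathsf P_iy_i\rangle\Big]-O(\epsilon).\tag{7}$$

Next, $g=\sum_iV_i^\top O_i\mathsf Q_i\chi_i$ has mean zero, so
$$(1-\eta)\|\xi-\mathbb E\xi\|^2\ge2\langle\xi,g\rangle-\frac{\|g\|^2}{1-\eta}.$$
Apply Lemma 6(c) with $\omega=((F_i)_i,\zeta)$, for which $\|\omega\|=O(1)$ and $\|B_i\|^2\le2$. Since $\|V_i\|_F^2/r'=u_i(1-\ell_i)$, we get
$$(1-\eta)\|\xi-\mathbb E\xi\|^2\ge\sum_i\Big[2\langle F_i,\mathsf Q_i\chi_i\rangle-u_i(1-\ell_i)\langle\chi_i,\mathsf Q_i\chi_i\rangle\Big]-O(\epsilon).\tag{8}$$

Add (7) and (8), subtract $\sum_ic_i\|F_i\|^2$, and split every plain inner product using $1=\mathsf P_i+\mathsf Q_i$. Drop the index $i$. Lemma 4 gives $cF=\varphi y$ and $\ell=u\varphi$. In the symmetric bilinear form of $\mathsf P$, the terms are
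$$2zF+uz^2-2zy+\varphi y^2-cF^2=u\chi^2.$$
In the form of $\mathsf Q$, they are
$$2zF+uz^2+2F\chi-u(1-\ell)\chi^2-cF^2=\varphi(y-u\chi)^2.$$
Now $\sum_iu_i\|\chi_i\|^2\le2u'\sum_i\|F_i\|^2+2\sigma=O(1)$, and hence also $\sum_i\|y_i-u_i\chi_i\|^2=O(1)$. By Lemma 6(a), both sums of squares are at least $-O(\epsilon)$. Therefore
$$\langle\xi,W\xi\rangle=1-\sum_ic_i\|F_i\|^2+\|\Pi A^\top V\xi\|^2\ge1-(1-\eta)\|\xi-\mathbb E\xi\|^2-O(\epsilon).$$
Choosing $\epsilon$ so that the error is at most $\eta/2$ proves the lower bound.

For the upper bound, write $\Pi A^\top V\xi=\Pi\sum_iS_i^\top\mathsf P_iF_i+\omega$, where now $\omega=\Pi\sum_iS_i^\top\mathsf Q_iF_i$. The first term has norm $O(1)$ by Lemma 6(b). By Lemma 6(c),
$$\|\omega\|^4=\Big\langle\xi,\sum_iV_i^\top O_i\mathsf Q_iS_i\omega\Big\rangle^2\le2\sum_js_j\|\omega_j\|^2+O(\epsilon)\|\omega\|^2=O(1/\epsilon)\|\omega\|^2.\qquad∎$$

### A.6 Proving the statement

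Let $\mathcal W$ be multiplication by $W$, compressed to polynomials of degree at most $p$. By Lemma 7, its spectrum lies in $[\eta/2,\Lambda]$. For a constant vector $v$, the lemma also gives
$$\langle v,\mathcal W^{-1}v\rangle=\max_\xi\{2v^\top\mathbb E\xi-\langle\xi,W\xi\rangle\}\le\frac{|v|^2}{1-\eta}.$$
Put $\nu=\lfloor p/2\rfloor$. Since $W$ has degree two, $W^lv=\mathcal W^lv$ for $l\le\nu$. Hence $\mathbb E\,v^\top\pi(W)v=\langle v,\pi(\mathcal W)v\rangle$ for every polynomial $\pi$ of degree at most $2\nu$. In particular, $a(s)=(1-s/\Lambda)^{2\nu}$ satisfies $\mathbb E\,a(W)\preceq a(\eta/2)I$.

Suppose $W$ has a unit eigenvector $v$ with eigenvalue below $\eta/4$. Then $v^\top V^\top\mathbf CVv\ge1/2$, so $\operatorname{tr}(V^\top\mathbf CV\,a(W))\ge a(\eta/4)/2$. By Markov's inequality, this has probability at most
$$2\rho m\,\frac{a(\eta/2)}{a(\eta/4)}\le Cme^{-cr}.$$
Let $\mathcal G$ be the event that the offsets satisfy Lemma 5 and $W\succeq(\eta/4)I$.

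The polynomial $\pi(s)=(1-a(s))/s+4a(s)/\eta$ is nonnegative on $[0,\eta/4]$ and at least $1/s$ on $[\eta/4,\infty)$. So for large $r$,
$$\mathbb E[W^{-1}\mathbf 1_{\mathcal G}]\preceq\mathbb E\,\pi(W)\preceq\Big(\frac1{1-\eta}+\frac4\eta a(\eta/2)\Big)I\preceq(1+3\eta)I.$$
Finally, (1) can be rewritten as
$$\mathcal R_A(1)=\theta^\top V\big(I-V^\top\mathbf CV+V^\top AA^\top V\big)^{-1}V^\top\theta\le\theta^\top VW^{-1}V^\top\theta,$$
and $|V^\top\theta|^2\le\mathcal R_{\rm full}(1/\kappa')$ because $\mathbf C\succeq I/\kappa'$. Averaging over the offsets proves (i). The bound $W^{-1}\preceq(4/\eta)I$ on $\mathcal G$ proves (ii). ∎

## Appendix B: Proof of Theorem 1

Notation is local to this appendix.

### B.1 Above the threshold

Draw $s=\lfloor\rho m/d\rfloor$ tokens uniformly with replacement. By Jensen's inequality, they touch at most $m(1-(1-t/m)^s)$ cells on average. Replacing repeats by new tokens adds at most $ts^2/n$. For large $m/d$ and $nd/m$, the total is at most $(1-\phi+\epsilon)sd$. So some fixed set of $s$ tokens touches at most this many cells, on average over the PSS.

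For a linear PSS, the representable tables on this set form a subspace of expected codimension at least $(\phi-\epsilon)sd$. Hence some coordinate vector $\theta$ has expected squared distance at least $\phi-\epsilon$ from it.

For a differentiable PSS, Markov's inequality shows that fewer than $sd$ cells are touched with probability at least $\phi-\epsilon$. The representable tables then form a null set in $\mathbb R^{sd}$. Averaging over a Gaussian target gives the claim.

### B.2 Below the threshold

Here $c$ denotes positive absolute constants. Put $\Delta=2\rho^*(\rho^*-\rho)$. The concave function $1-e^{-\tau\rho}-\rho$ vanishes at $\rho^*$, with slope $\tau(1-\rho^*)-1\ge-\rho^*$. So
$$1-e^{-\tau\rho}-\rho\le\Delta/2.\tag{9}$$
A loss on a single token shows that the slowdown $K$ is at least $1$. We may therefore assume that $\rho\ge\rho^*/2$ and $\Delta\le c_0\rho^2$ for a small absolute $c_0$, since otherwise $\rho^*/(\rho^*-\rho)$ is bounded. It suffices to show $K\ge c\rho^2/\Delta$.

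**The hard instance.** Include each token in a set $\mathcal K$ independently with probability $q=(\rho-\Delta/4)m/(nd)$. Since $nd/m$ is large, $q$ is as small as we wish, and $q':=q/(1-q)\le\rho m/(nd)$. Let $H$ project onto $\mathcal K$, and let $T=4/\Delta^2\le h$. Let $B$ stack the $A_x$ for $x\in\mathcal K$, and put
$$U=(BB^\top+I/T)^{-1},\qquad Q=(I+TB^\top B)^{-1}=I-B^\top UB.$$
By (1), $T\mathcal R_A(T)=\theta_{\mathcal K}^\top U\theta_{\mathcal K}$, while $T\mathcal R_{\rm full}(T)\le|\theta_{\mathcal K}|^2$. Summing over coordinate targets gives $\mathbb E_A\operatorname{tr}U\le K\rho m$ whenever $d|\mathcal K|\le\rho m$. Always $\operatorname{tr}U\le Td|\mathcal K|$, so larger sets contribute at most $\rho m$ once $m/d$ is large. Thus $\mathbb E\operatorname{tr}U\le2K\rho m$.

It remains to prove, for every fixed $A$, that
$$\mathbb E_{\mathcal K}\operatorname{tr}U\ge c\rho^3m/\Delta.\tag{10}$$
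We may assume $\mathbb E\operatorname{tr}U\le m/\Delta$.

**Few directions remain free.** Suppose $n_j$ tokens read cell $j$, and $N_j$ of them lie in $\mathcal K$. Put $\gamma_j=q'n_j$. Then $\sum_j\gamma_j\le\tau\rho m$, and
$$\Pr(N_j\ge1)\le1-e^{-\gamma_j}=1-e^{-\tau\rho}+e^{-\tau\rho}(\gamma_j-\tau\rho)-g(\gamma_j),$$
where $g(\gamma)=\int_\gamma^{\tau\rho}(e^{-s}-e^{-\tau\rho})\,ds\ge0$.

The matrix $Q$ is the identity on untouched cells. Let $Q_\circ$ be its block on the touched cells, extended by zero. Then
$$\operatorname{tr}Q_\circ=\#\{j:N_j\ge1\}-d|\mathcal K|+\operatorname{tr}U/T.$$
Taking expectations and using (9),
$$\mathbb E\operatorname{tr}Q_\circ+\sum_jg(\gamma_j)\le\Delta m.\tag{11}$$

**A test matrix.** Let $J=\{j:\rho/2\le\gamma_j\le4\tau\rho\}$. For $\gamma<\rho/2$ we have $g(\gamma)\ge\rho^2/(8e)$. So (11) and Markov's inequality give $|J|\ge m/2$ when $c_0$ is small. For $j\in J$,
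$$\gamma_j/(1+\gamma_j)^2\le\min(1,4\tau\rho)\le8\rho,\tag{12}$$
because $\tau>2$ implies $\rho\ge\rho^*/2>1/4$.

The matrix $\Sigma=q'\sum_xA_x^\top A_x$ has trace at most $\rho m$. Let $P$ project onto its eigenspaces with eigenvalue at most $4\rho$. Then $P$ has corank at most $m/4$, so $\sum_{j\in J}P_{jj}\ge m/4$. Let $\chi=\chi(\mathcal K)$ be diagonal, with
$$\chi_j=\min\Big\{1,\frac{(N_j-1)_+}{1+\gamma_j}\Big\}\quad(j\in J),\qquad\chi_j=0\quad(j\notin J).$$

We claim $\mathbb E\chi_j\ge c\rho^2$ for $j\in J$. A binomial variable with success probability $q$ is within total variation distance $q$ of the Poisson variable with the same mean [22]. Here the mean is $\mu\ge\gamma_j/2\ge\rho/4$. For the Poisson variable, use $\Pr(N\ge2)\ge c\rho^2$ if $\mu\le8$, and $\Pr(N\ge\mu/2)\ge1/2$ if $\mu>8$. The claim follows for small $q$.

Since $\chi Q=\chi Q_\circ$, the claim and (11) give, for small $c_0$,
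$$\mathbb E\operatorname{tr}\big(P\chi(I-Q)\big)\ge\sum_{j\in J}P_{jj}\,\mathbb E\chi_j-\mathbb E\operatorname{tr}Q_\circ\ge c\rho^2m.\tag{13}$$

**Leaving one token out.** Let $Q^{(x)}$ be $Q$ for the set $\mathcal K\setminus\{x\}$. Block inversion gives
$$U_{xx}=(I/T+A_xQ^{(x)}A_x^\top)^{-1},\qquad I-Q=\sum_{x\in\mathcal K}Q^{(x)}A_x^\top U_{xx}A_x.$$
In particular, $\|(Q^{(x)})^{1/2}A_x^\top U_{xx}\|_F^2\le\operatorname{tr}U_{xx}$. By (13) and Cauchy–Schwarz,
$$c\rho^4m^2\le\mathbb E\operatorname{tr}U\cdot\mathbb E\sum_{x\in\mathcal K}\big\|A_xP\chi\,(Q^{(x)})^{1/2}\big\|_F^2.\tag{14}$$
Because tokens are included independently, the last factor equals
$$q'\,\mathbb E\sum_{x\notin\mathcal K}\big\|A_xP\,\chi(\mathcal K\cup\{x\})\,Q^{1/2}\big\|_F^2.$$
Adding $x$ changes $\chi_j$ by at most $1/(1+\gamma_j)$. It does so only if $j\in J$, $x$ reads $j$, and $j$ was already touched. Using $P\Sigma P\preceq4\rho I$, (12) and (11), this factor is at most
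$$2\,\mathbb E\operatorname{tr}(P\Sigma P\,\chi Q\chi)+2\sum_{j\in J}\frac{\gamma_j}{(1+\gamma_j)^2}\,\mathbb E(Q_\circ)_{jj}\le24\rho\,\mathbb E\operatorname{tr}Q_\circ\le24\rho\Delta m.$$
Substituting in (14) proves (10). ∎

## Appendix C: Storing the recovery function

**Rotations.** The argument in A.6 depends on the law of the rotations only through $\mathbb E\,a(W)$ and $\mathbb E\,\pi(W)$. These are expectations of polynomials of degree at most $4\nu\le r$. So $r$-wise independent rotations suffice.

Number the slices by integers $i$, and draw $a_0,\dots,a_{r-1}$ independently and uniformly from $[0,1)$. The values $\sum_la_li^l\bmod1$ are $r$-wise independent and uniform, because a nonsingular integer Vandermonde matrix preserves the uniform measure on the torus. Take $r^2$ such polynomials, convert their values to Gaussians, and orthogonalize. This stores $r^3$ real numbers.

**Offsets.** Keep the banks independent. Within a bank, Lemma 5 uses only the value of $\mathbb E(1+s_j)^{-1}$. Under full independence, $s_j$ is a sum of independent variables in $[0,u']$ with total mean $O(1)$. Such sums have uniformly bounded exponential moments, so they and their weak limits are determined by their moments.

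By compactness, there is a constant $l$ such that any nonnegative variable with the same first $l$ moments changes $\mathbb E(1+s_j)^{-1}$ by at most $\epsilon$. So an $(l+1)$-wise independent hash function per bank suffices, with $5\epsilon$ in place of $4\epsilon$ in the definition of a bad slice. For prime bank length, polynomial hashing provides this with $O(r)$ words in total. Rounding the bank length down to a prime loses a vanishing fraction of the memory as $m/r$ grows.
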